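# The Cost of Reusing Subpolicies under Hierarchical Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hierarchical guidance, an expert chooses subgoals while the agent learns from pass/fail signals how to reach them. One expects this to cut the exploration horizon from the length $H_{\rm full}$ of the task to the length $H_{\rm lo}$ of a subtask. We show that the saving depends on whether subpolicies are reused within an episode. Suppose the policy class has bounded Natarajan dimension and contains a perfect subpolicy. If the agent may keep $m$ copies of each subpolicy, each with memory inside a subtask, then the minimax number of episodes is exponential in $H_{\rm lo}+\sqrt{H_{\rm full}/m}$, up to logarithmic factors in the exponent. If it must keep a single memoryless copy, nearly the whole horizon returns to the exponent, even for finite classes. The lower bounds hold in fully observed MDPs. The upper bound is attained by mixtures that draw a fresh policy for every subtask.

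## 1 Introduction

Reinforcement learning (RL) is slow when success becomes visible only after many actions. *Hierarchical guidance* (Le et al., 2018) addresses this by dividing the work. An expert chooses a sequence of $H_{\rm hi}$ subgoals, and the agent learns subpolicies that reach each one within $H_{\rm lo}$ steps. Le et al. bound the expert's effort when the expert also labels primitive actions. For their hybrid variant, where subpolicies are learned by reinforcement, they give experiments but no bound.

Two features of their formalism interact in that variant. Subpolicies are *reused*: in their maze, five subpolicies serve ten to twelve subtasks per episode. Inspection is also *lenient*: a subtask can pass without being executed as the expert would execute it. A passed subtask therefore need not reveal anything about the expert's actions, but it does determine where later subtasks begin. Repairing a subpolicy for a late subtask changes its behavior in the early ones, and this can move the late subtask somewhere new.

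We therefore ask: *how much of the horizon does hierarchical guidance remove when subpolicies must be reused?*

Let $H_{\rm full}=H_{\rm hi}H_{\rm lo}$. For a fixed action set, constant accuracy, and classes of polynomial dimension, the answer is as follows, up to logarithmic factors.

| Required output, for each subgoal | Logarithm of the number of episodes |
|---|---|
| A separate copy for each position in the episode | $H_{\rm lo}$ |
| $m$ copies with memory inside a subtask, on any schedule | $H_{\rm lo}+\sqrt{H_{\rm full}/m}$ |
| One memoryless copy (for $H_{\rm lo}\ge4$) | $H_{\rm full}$ |

The first row follows from standard forward training. The other two are our contribution. In every row a perfect memoryless subpolicy exists and computation is free, so the differences are purely statistical.

Section 3 sets up the problem, Section 4 gives the algorithm, and Section 5 gives the lower bounds. All proofs are in Appendix A.

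## 2 Related Work

**Imitation Learning.** Forward training (Ross and Bagnell, 2010) learns one policy per time step. DAgger (Ross et al., 2011) obtains a single stationary policy, and sharing parameters even improves the guarantees of behavior cloning (Foster et al., 2024). These results use the expert's actions, as do the verifier-guided and multiscale curricula of Rajaraman et al. (2026a,b). Mixtures of policies are usually redrawn at every step (Kakade and Langford, 2002; Daumé et al., 2009) or once per episode (Li and Zhang, 2024). Neither choice suffices here.

**Hierarchical Reinforcement Learning.** The distinction between Markov and semi-Markov options is due to Sutton et al. (1999). Tabular analyses show that repeated subproblems make learning cheaper (Wen et al., 2020), and give sample complexity bounds for learning both levels (Jonsson et al., 2026). We assume only a policy class, and the state space may be arbitrarily large.

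**Learning with a Policy Class.** To our knowledge, the best previous guarantee in our setting for one shared policy and a general class of bounded dimension comes from uniform exploration (Kearns et al., 1999). It is exponential in $H_{\rm full}$. The lower bounds of Jia et al. (2023) and Krishnamurthy et al. (2025) concern tasks that are hard for every form of output, whereas ours become easy without reuse. We borrow their device of hiding a latent state behind a random decoder.

Stationary memoryless policies are known to be weak, or hard to compute, under partial observability (Littman, 1994; Bagnell et al., 2003). Our Theorem 3 is closer in spirit to the lower bound for proper equivalence queries (Angluin, 1988). Our algorithm builds on halving (Littlestone, 1988) and on covers built from unlabeled data (Lazaric and Munos, 2009).

## 3 Hierarchical Formalism

Write $H=H_{\rm hi}$ and $L=H_{\rm lo}$. The state space $\mathcal S$ is countable, and the actions are $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. Put $K=A^L$. The symbol $\log$ denotes the base-2 logarithm.

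An episode consists of at most $H$ *calls*. In each call the expert chooses a subgoal and the agent takes $L$ actions, with shorter calls padded. The call is then declared *Pass* or *Fail*. This verdict is the low-level inspection of Le et al., or the success predicate behind their pseudo-reward. The episode stops at the first *Fail*, and it succeeds if no call fails.

We keep the high-level expert in the loop throughout, in order to isolate the cost of low-level learning. We regard the subgoal as part of the state, so one map $\mathcal S\to\mathcal A$ specifies a subpolicy for every subgoal.

The learner knows a class $\Pi\subseteq\mathcal A^{\mathcal S}$ but not the environment. We make one assumption.

**Realizability.** Some $\pi^\star\in\Pi$ has the following property: after any sequence of passed calls, a call that follows $\pi^\star$ passes almost surely.

Other behavior may pass too. Transitions and verdicts may be random and may depend on the whole episode so far. Different episodes are independent runs of the same environment.

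A set of states is *shattered* if one can assign two distinct actions to each state so that $\Pi$ realizes every choice between them. The *Natarajan dimension* is the largest size of a shattered set. We assume it is at most $d$, where $d\ge1$. Then $\Pi$ has at most $(tA^2)^d$ restrictions to any $t\ge1$ states (Natarajan, 1989).

During training the learner may act in any way. We restrict only its output.

- A **Markov** subpolicy chooses its action, possibly at random, from the current state. The subpolicies of Le et al. are of this kind.
- A **semi-Markov** subpolicy may also use the history of the current call and randomness drawn during that call. It retains nothing between calls.
- An **$m$-copy policy** consists of $m$ semi-Markov subpolicies and a schedule assigning one of them to each position $1,\dots,H$. The learner chooses the schedule.

Let $N_m(\varepsilon)$ be the least $T$ such that every class of dimension at most $d$ has a learner that uses $T$ episodes and outputs an $m$-copy policy with expected failure probability at most $\varepsilon$ in every realizable environment. Define $N_{\rm Markov}(\varepsilon)$ in the same way for a single Markov subpolicy. We take $1\le m\le H$ and $0<\varepsilon\le1/4$, and write
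$$R=d\,H_{\rm full}\log(2A/\varepsilon).$$
All constants in $O(\cdot)$ are absolute.

Three baselines follow from standard arguments. Part (a) is uniform exploration, and part (b) is halving with delayed feedback, as in Auer and Long (1999).

**Proposition 1.**

(a) $N_{\rm Markov}(\varepsilon)\le R^{O(1)}A^{H_{\rm full}}/\varepsilon$.

(b) If $\Pi$ is finite, then $\lceil K\ln|\Pi|/\varepsilon\rceil$ episodes suffice for one semi-Markov subpolicy.

(c) At $\varepsilon=1/4$, every form of output needs at least $K/4$ episodes in the worst case, already for $d=1$.

## 4 Learning Reusable Subpolicies

For a distribution $q$ on $\Pi$, the *mixture* $q$ draws a fresh $\pi\sim q$ at the start of each call and follows it for that call. It is a semi-Markov subpolicy. Algorithm 1 learns one such mixture.

The algorithm cuts the episode into $J=\lceil H/k\rceil$ consecutive blocks of at most $k$ calls. Uniform exploration within a block costs a factor of $K^k$. It eliminates the policies that often fail there, but only for the present distribution of arrivals at that block. The difficulty is to keep this distribution stable while later blocks eliminate more policies.

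To do so, we group policies into *cells* according to their actions on the states sampled so far. When a policy is eliminated, another member of its cell can replace it with little effect on the earlier blocks. The algorithm maintains a version space $V$. A cell is *alive* if it meets $V$, and *dead* otherwise.

**Algorithm 1: Nested Mixtures**

Set $\alpha=1/(2H^2)$, $\eta=\varepsilon/(8HK^k)$ and $n=\lceil CR^2/\eta\rceil$, for a large absolute constant $C$. Initialize the global variable $V=\Pi$. Let $\mathcal P_0=\{\Pi\}$, let $q_0$ be any point mass on $\Pi$, and run Solve(1).

Solve($j$):

1. Run a batch of $n$ episodes through block $j$. Use the mixture $q_i$ in each block $i<j$, and uniformly random actions in block $j$.
2. Remove from $V$ every policy that agrees with all actions of some failed call.
3. Form $\mathcal P_j$ by splitting each cell of $\mathcal P_{j-1}$ according to the policies' actions on the block-$j$ states of this batch.
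4. While the dead cells of $\mathcal P_{j-1}$ have total $q_{j-1}$-mass at most $\alpha$:
   - (a) Choose a representative in $V$ for each alive cell of $\mathcal P_j$.
   - (b) Define $q_j$ as follows. Draw a cell of $\mathcal P_{j-1}$ from $q_{j-1}$, conditioned on being alive. Draw one of its alive subcells in $\mathcal P_j$ uniformly, and take that subcell's representative.
   - (c) If $j=J$, halt the entire algorithm and output $q_J$. Otherwise run Solve($j+1$).
5. Return.

For $m$ copies, divide the episode into at most $m$ consecutive intervals of at most $\lceil H/m\rceil$ calls. Run Algorithm 1 on each interval in order, keeping the earlier copies fixed.

**Theoretical Analysis.** Each return from Solve($j+1$) certifies that a noticeable fraction of the cells of $\mathcal P_j$ has died. Natarajan's bound limits the number of subcells, so the recursion branches only polynomially. Long blocks make exploration expensive, while short blocks make the recursion deep.

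**Theorem 1.** *For every integer $1\le k\le H$,*
$$N_m(\varepsilon)\le \frac{K^k}{\varepsilon}\,R^{O(\lceil H/(mk)\rceil)}. \tag{1}$$
*In particular,*
$$N_m(\varepsilon)\le \frac{R^{O(1)}A^{H_{\rm lo}}}{\varepsilon}\cdot 2^{O\left(\sqrt{(H_{\rm full}/m)\log A\,\log R}\right)}. \tag{2}$$

With $m=H$ and $k=1$, bound (1) recovers the forward-training cost $R^{O(1)}A^{H_{\rm lo}}/\varepsilon$. With $m=1$, bound (2) replaces the exponent $H_{\rm full}$ of uniform exploration by about $H_{\rm lo}+\sqrt{H_{\rm full}}$.

## 5 Limits of Reuse

Both constructions below use a single subgoal, so high-level guidance is perfect. We describe them in terms of observations. Lemma 2 in the appendix converts them into finite, time-homogeneous, fully observed MDPs. At an observation called *idle*, all policies in the class play $0$ and the action is ignored.

### 5.1 Semi-Markov Subpolicies

Let $W=4$ if $m=1$, and $W=\lceil3m\log(H+1)\rceil$ otherwise.

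**Theorem 2.** *Let $D=\big\lfloor\frac13\sqrt{H_{\rm full}\log A/W}\big\rfloor$. If $d\ge D$, then*
$$N_m(1/4)\ge\max\{A^{H_{\rm lo}}/4,\ 2^D-1\}.$$
*This holds even for finite, fully observed MDPs.*

The environment uses calls that always pass to perform a binary search for something the agent does not yet know. It then tests the agent on that item. Each episode teaches at most one new item, and there are $2^D-1$ of them.

**Keys.** Take a complete binary tree with $D$ levels. Number its nodes $1,\dots,2^D-1$ in order, so that each node comes after its left subtree and before its right subtree. Put $\ell=\lceil3D/\log K\rceil$. Each node $v$ has an independent uniform key $w_v\in\mathcal A^{\ell L}$. Let $c_v$ list the keys of the nodes to the left of $v$ on its own level.

An *attempt* at $v$ lasts $\ell$ calls, during which the agent's actions type a string. When it has typed $u$, it observes $(v,c_v,u)$. The attempt is *correct* if the final string is $w_v$.

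The class contains a policy $\pi_w$ for each assignment $w$ of keys. At $(v,c,u)$, this policy plays the next symbol of $w_v$ if $c=c_v$ and $u$ is a prefix of $w_v$. Otherwise it plays $0$.

**Episodes.** Divide the first $WD\ell$ calls into $W$ windows of equal length. The environment chooses a uniformly random window, except that it always chooses the first when $m=1$. Calls before that window are idle and pass.

1. *Search.* In the chosen window the agent makes $D$ attempts, starting at the root. The search turns right after a correct attempt and left after an incorrect one. All these calls pass.
2. *Replay.* If every attempt was correct, the remaining calls are idle and pass. Otherwise, take the last incorrect attempt. The *culprit* is its first call containing a wrong symbol. Every remaining call restarts from the culprit's initial observation, and passes exactly when it types the next $L$ symbols of that key.

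Theorems 1 and 2 agree up to logarithmic factors in the exponent when $A$ is fixed and $d\ge D$ is polynomial in $H_{\rm full}$. For one copy, shortening the subtasks below $\sqrt{H_{\rm full}}$ steps brings no further gain at this precision. Moreover, even $m=H^{0.99}$ copies, on any schedule, leave a cost that is superpolynomial in $H$.

### 5.2 Markov Subpolicies

**Theorem 3.** *If $H_{\rm lo}\ge4$, then*
$$N_{\rm Markov}(1/4)\ge\tfrac14A^{H_{\rm full}-3H_{\rm hi}}-1.$$
*This holds for finite, fully observed MDPs and a class of Natarajan dimension one with $\log|\Pi|\le H_{\rm full}\log A$.*

Put $r=L-3$ and draw a uniform password $w\in\mathcal A^{rH}$. The observations are idle, ask($u$) and type($u$), for strings $u$. If $u$ is a prefix of $w$, then $\pi_w$ plays $1$ at ask($u$) and the next symbol of $w$ at type($u$). Otherwise it plays $0$.

The environment stores a string $u$, initially empty. Each call proceeds as follows.

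1. One idle step.
2. An *opening question* ask($u$), replaced by an idle step in the first call. Any answer other than $1$ is a *retraction*. After a retraction the rest of the episode is idle and all calls pass.
3. A sequence of $r$ steps type($u$), each of which appends the agent's action to $u$.
4. A *closing question* ask($u$). The call fails if the answer is not $1$. Call $H$ also fails if $u\ne w$. Otherwise the call passes.

A Markov subpolicy cannot reliably affirm a string in one call and retract it in the next, so it must find the password. Neither question occurs at a call boundary, so seeing a termination flag would not help.

Theorem 3 matches Proposition 1(a) up to a factor $1-3/H_{\rm lo}$ in the exponent. It applies in the finite-class setting of Le et al., where Proposition 1(b) learns a semi-Markov subpolicy in $O(A^{H_{\rm lo}}H_{\rm full}\log A)$ episodes.

The theorem also explains when Algorithm 1 must randomize. A mixture redrawn at every step is Markov. A mixture drawn once per episode has the same expected failure probability as a randomly chosen Markov output. Both are subject to Theorem 3, whereas redrawing once per subtask gives Theorem 1.

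## 6 Conclusion

Hierarchical guidance reduces the exploration horizon to that of a subtask when subpolicies are trained separately for each position. Reuse gives back part of this saving. The exponent grows by about $\sqrt{H_{\rm full}/m}$ for $m$ semi-Markov copies, and returns to nearly $H_{\rm full}$ for one Markov copy.

Our bounds leave a gap in the square-root term: a factor $O(\sqrt{\log R})$ for one copy, and a further $O(\sqrt{\log H})$ for several. Theorem 2 uses a dimension that grows with the horizon, and we do not determine the rate for constant $d$. Algorithm 1 enumerates cells and is not computationally efficient. Whether its guarantee can be reached using only a supervised training routine remains open.

## Appendix A: Proofs

### A.1 Three Lemmas

Fix a block of calls, and define two kinds of events on episodes.

- $F_\pi$: some call in the block fails while agreeing with $\pi$ in all its actions.
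- $\Delta_{\pi,\pi'}$: the policies $\pi$ and $\pi'$ differ at some state visited in the block.

A batch drawn from a distribution $Q$ is *good* if every such event that contains no episode of the batch has $Q$-probability at most $\eta$.

**Lemma 1.** *Let $2^{-3R}\le\eta\le1$, $n=\lceil CR^2/\eta\rceil$ and $G=(2nH_{\rm full}A^2)^d$. For large $C$, we have $\log G\le(9+\log C)R^2$, and a batch of $n$ independent episodes is good with probability at least $1-2^{-CR^2/4}$.*

*Proof.* We have $R\ge4$, and each of $d$, $H_{\rm full}$ and $\log A$ is at most $R$. Hence $\log(2nH_{\rm full}A^2)\le9R+\log C$, which gives the first claim.

We use the $\epsilon$-net theorem (Blumer et al., 1989). Suppose a family of events has at most $g$ traces on any $2n$ points, and $n\ge8/\eta$. Then the probability that $n$ independent draws miss some member of measure greater than $\eta$ is at most $2g\,2^{-\eta n/2}$.

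Any $2n$ episodes contain at most $2nH_{\rm full}$ states at which an action is taken. Natarajan's bound therefore gives $g\le G+G^2$. Finally, $4G^2\,2^{-CR^2/2}\le2^{-CR^2/4}$ for large $C$. ∎

**Lemma 2.** *Consider a finite family of realizable environments, each with finitely many hidden configurations, in which the agent sees observations $x$. Suppose every $T$-episode learner with Markov output has average success probability at most $p$. Then for every $\gamma>0$ there is a finite family of finite, fully observed, realizable MDPs on which the bound $p+\gamma$ holds. The class keeps its size and dimension. The same statement holds for $m$-copy outputs.*

*Proof.* Let $Y$ be a finite set of hidden configurations, common to the family, recording the episode's history and the environment's random choices. Take a large integer $M$ and a uniformly random bijection $\phi:Y\times[M]\to[|Y|M]$.

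In configuration $y$, show the state $(x,\phi(y,i))$, where $i\in[M]$ is drawn afresh and uniformly. For fixed $\phi$, the state determines $y$, so this is a time-homogeneous MDP. Policies in the class ignore the second coordinate, which we call the tag.

Training and one evaluation episode show at most $t=(T+1)(H_{\rm full}+1)$ tags. Reveal $\phi$ only as needed. Given the past, the next pair $(y,i)$ is new with probability at least $1-t/M$. In that case its tag is uniform among the unused values. Thus each tag is conditionally within $2t/M$ of uniform in total variation. The whole experiment is within $2t^2/M$ of one with independent uniform tags.

A learner can generate independent tags itself, and averaging its output over such tags preserves the type of the output. Its success probability in that experiment is therefore at most $p$. Take $M\ge2t^2/\gamma$. ∎

**Lemma 3.** *Suppose that any two of the sets $\{\pi\in\Pi:\pi(s)=a\}$, with $s\in\mathcal S'$ and $a\ne0$, are nested or disjoint. Then no two states of $\mathcal S'$ are shattered.*

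*Proof.* If $s$ and $s'$ were shattered, choose a nonzero action from the pair assigned to each. The two corresponding sets would intersect, and neither would contain the other. ∎

### A.2 Proof of Proposition 1

(a) Treat the episode as one block, and put $\eta=\varepsilon/(2K^H)$. Draw a batch as in Lemma 1 using uniform actions. Output any $\pi\in\Pi$ for which $F_\pi$ did not occur; $\pi^\star$ qualifies. If the batch is good, $\pi$ fails with probability at most $K^H\eta=\varepsilon/2$. The batch is not good with probability at most $2^{-R}\le\varepsilon/2$.

(b) Assume $|\Pi|\ge2$, and maintain a version space $V$. Begin each call with $U=V$. At each state, play the most common action among the members of $U$, and keep in $U$ only those that agree. At the end of the call, $|U|\ge|V|/K$.

If the call fails, remove $U$ from $V$. This never removes $\pi^\star$, so there are at most $K\ln|\Pi|$ failures in total. Output the subpolicy used in a uniformly random training episode.

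(c) Let the first call pass exactly when it types a uniform password $w\in\mathcal A^L$, and end the episode there. Use the observations type($u$) and the policies of Section 5.2, which have dimension one by Lemma 3. Training and evaluation together make $T+1$ guesses, so the success probability is at most $(T+1)/K$. Hence $T\ge3K/4-1\ge K/4$. ∎

### A.3 Proof of Theorem 1

First take $m=1$. The algorithm's $\eta$ satisfies
$$\log(1/\eta)=\log(4/\varepsilon)+\log(2H)+kL\log A\le3R,$$
so Lemma 1 applies. By realizability, $\pi^\star$ remains in $V$ almost surely.

**Number of batches.** During one invocation of Solve($j$), the objects $q_{j-1}$, $\mathcal P_{j-1}$ and $\mathcal P_j$ are fixed once line 3 has run. Let $\nu_c\le G$ be the number of alive subcells of $c\in\mathcal P_{j-1}$, and put
$$\Psi=\sum_c q_{j-1}(c)\sum_{i=1}^{\nu_c}\frac1i.$$
Then $0\le\Psi\le1+\ln G$.

Consider an iteration in which Solve($j+1$) returns. Take $\nu_c$ at the start of the iteration, and let $e_c$ subcells of $c$ die during it. Let $Z\ge1-\alpha$ be the initial $q_{j-1}$-mass of the alive cells. The return condition says that
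$$\frac1Z\sum_{c:\nu_c>0}q_{j-1}(c)\frac{e_c}{\nu_c}>\alpha.$$
Removing the last $e_c$ terms of a harmonic sum of length $\nu_c$ lowers it by at least $e_c/\nu_c$. So $\Psi$ falls by more than $\alpha(1-\alpha)\ge1/(4H^2)$. The loop therefore has at most
$$b=1+4H^2(1+\ln G)=R^{O(1)}$$
iterations.

Solve(1) cannot return, because the cell $\Pi$ stays alive. The algorithm thus halts with an output after at most $1+b+\dots+b^{J-1}\le2b^{J-1}$ batches. This is $K^kR^{O(J)}/\varepsilon$ episodes.

Conditionally on the past, each batch is an i.i.d. sample. Also, $\log(2b^{J-1})=O(R^2\log C)$. By Lemma 1 and a union bound, for large $C$ all batches are good except with probability $2^{-R}\le\varepsilon/2$. Assume from now on that they are.

**Stability of the mixtures.** Consider the invocations Solve(1), …, Solve($J$) that are active at halting, with their current $\mathcal P_j$ and $q_j$. Let $Q_j$ be the law of an episode in the batch of the active Solve($j$). That batch used the current $q_1,\dots,q_{j-1}$.

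For $\pi$ in the support of $q_J$, let $\mathrm{rep}_j(\pi)$ be the representative of its $\mathcal P_j$-cell chosen when $q_j$ was formed. It exists because $\pi$ is still in $V$. Let $p_j$ be the law of $\mathrm{rep}_j(\pi)$ for $\pi\sim q_J$.

Line 4(b) gives $q_i(c)\le q_{i-1}(c)/(1-\alpha)$ for every cell $c$ of $\mathcal P_{i-1}$, and hence for every union of such cells. The partitions are nested, so
$$p_j\le(1-\alpha)^{-H}q_j\quad\text{pointwise}. \tag{3}$$

**Failure probability.** Draw $\pi_1,\dots,\pi_H$ independently from $q_J$. The output follows $\pi_h$ in call $h$. Define a *shadow agent* that follows $\mathrm{rep}_j(\pi_h)$ instead, where $j$ is the block containing $h$. Couple the two agents until their actions first differ.

Let $E_h$ be the event that the shadow agent reaches call $h$ and, in that call, either fails or visits a state where $\pi_h$ and $\mathrm{rep}_j(\pi_h)$ differ. If the output fails, some $E_h$ occurs.

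Condition on $\pi_h=\pi$, and compare the law of the shadow trajectory through call $h$ with its law under $Q_j$. The environment contributes the same factors to both.

- In an earlier block, a mixture contributes to each call the mass of the policies that agree with that call. By (3), the ratio is at most $(1-\alpha)^{-H}$ per call. The product over these calls is at most $(1-\alpha)^{-H^2}\le2$.
- In block $j$, the actions under $Q_j$ are uniform. These calls contribute a ratio of at most $K^k$ in total.

Consequently,
$$\Pr(E_h\mid\pi_h=\pi)\le2K^k\Big(Q_j(F_{\mathrm{rep}_j(\pi)})+Q_j(\Delta_{\pi,\mathrm{rep}_j(\pi)})\Big).$$
The first event did not occur in the batch, because the representative survived line 2. The second did not occur, because the two policies share a cell of $\mathcal P_j$. Each therefore has probability at most $\eta$.

Summing over $h$ bounds the failure probability by $4HK^k\eta=\varepsilon/2$. Adding the probability of a batch that is not good proves (1) for $m=1$.

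**Several copies.** Treat each interval as an environment of its own, whose initial history is generated by the fixed earlier copies. An episode that ends before the interval counts as an empty episode of this environment. Realizability is inherited.

Apply the result above with accuracy $\varepsilon/m$, reducing $k$ to the length of the interval if necessary. There are at most $\lceil H/(mk)\rceil$ blocks, and the new value of $R$ is at most $R^2$. The probabilities of failing in the different intervals add. Since $m\le R$, this gives (1).

For (2), choose
$$k=\min\left\{H,\ \left\lceil\sqrt{\frac{H\log R}{m\log K}}\right\rceil\right\}.$$
With $X=\sqrt{(H/m)\log K\log R}$, we have $K^k\le K2^X$ and $\lceil H/(mk)\rceil\log R\le\log R+X$. Finally, $H\log K=H_{\rm full}\log A$. ∎

### A.4 Proof of Theorem 2

Proposition 1(c) gives the bound $K/4$, and we may assume $D\ge1$. Write $\lambda=\log K$.

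If $H/W<\lambda$, then $\lambda>3D$, so $K/4\ge2^D$ and we are done. Otherwise,
$$D\ell\le\frac{3D^2}{\lambda}+D\le\frac{2H}{3W},$$
so the windows fit in the episode. Note also that $K^\ell\ge2^{3D}\ge3D2^D$.

**The instance is admissible.** Search calls and idle calls always pass. A replay starts from a correct prefix, which $\pi_w$ continues correctly. So $\pi_w$ witnesses realizability.

For $a\ne0$, the condition $\pi_w(v,c,u)=a$ says that the concatenated keys on the level of $v$ begin with the string $c\,u\,a$. On a fixed level, any two such conditions define nested or disjoint sets. By Lemma 3, a shattered set has at most one observation per level. The dimension is thus at most $D$.

**Replays are rarely survived.** Fix the keys, an $m$-copy policy, and the chosen window. Consider a copy that is scheduled $a$ times in this window and $r$ times after it.

Take one of these $a$ calls, and condition on the history up to its start. It can become the culprit only if it starts at a correct prefix and then types a wrong symbol. Let $p$ be the probability that it does so. If it becomes the culprit, each of the copy's $r$ replays starts from the same observation. Since the copy is semi-Markov, each replay errs independently with probability $p$.

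The probability that this call is the culprit and the episode succeeds is therefore at most $p(1-p)^r\le1/(r+1)$. Hence the probability of success with a culprit belonging to this copy is at most
$$\min\left\{1,\frac a{r+1}\right\}\le\log\frac{a+r+1}{r+1}. \tag{4}$$

For each copy, the right side of (4) telescopes over the windows to at most $\log(H+1)$. For $m\ge2$, averaging over windows and summing over copies gives at most $m\log(H+1)/W\le1/3$. For $m=1$, the first window has $a=D\ell$ and $r\ge3D\ell$, and the left side of (4) is at most $1/3$. In both cases,
$$\Pr(\text{success})\le\tfrac13+\Pr(\text{all }D\text{ attempts are correct}). \tag{5}$$

**Keys are learned one at a time.** Suppose $T\le2^D-2$. Number the training episodes $1,\dots,T$, and let episode $T+1$ evaluate the output. Call an attempt in episode $t$ *lucky* if it is correct and takes place at a node $v\ge t$.

Consider a modified experiment in which every attempt in episode $t$ at a node $v\ge t$ is treated as incorrect. If such an attempt must supply the culprit and has no wrong symbol, use its first call. The two experiments coincide until the first lucky attempt.

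We claim that, in the modified experiment, everything through the search of episode $t$ depends on the keys only through $w_1,\dots,w_{t-1}$. We also claim that the rest of episode $t$ depends on them only through $w_1,\dots,w_t$. Both claims follow by induction on $t$ from two observations.

- Every right turn in episode $t$ occurs at a node below $t$ in the numbering. Suppose the search is at $v$, and $v'$ lies to its left on the same level. The search turned right at their lowest common ancestor, and $v'$ precedes that ancestor. Hence $v'<t$, so $c_v$ contains only keys among $w_1,\dots,w_{t-1}$.
- A full binary search, counting the turn after its last attempt, ends between two consecutive nodes. These are the nodes of its last right turn and its last left turn. If there is no right turn, the last left turn is at node $1$. So the replayed node is at most $t$.

In the modified experiment, an attempt in episode $t$ at a node $v\ge t$ therefore types $w_v$ with probability $K^{-\ell}$. A union bound shows that a lucky attempt occurs with probability at most
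$$D(T+1)K^{-\ell}\le\tfrac13.$$

If all attempts in the evaluation episode are correct, the last one is at node $2^D-1\ge T+1$, so it is lucky. By (5), the average success probability is at most $2/3$. Lemma 2 with $\gamma<1/12$ completes the proof. ∎

### A.5 Proof of Theorem 3

**The instance is admissible.** After a retraction, every call passes. Otherwise, consider a call that begins with the stored string $u$. If $u$ is a prefix of $w$, then $\pi_w$ extends it correctly and answers $1$ to the questions. If it is not, then $\pi_w$ retracts. The call passes in either case.

For $a\ne0$, each nonempty set $\{w:\pi_w(s)=a\}$ consists of the passwords with a given prefix. Lemma 3 gives dimension one, and $|\Pi|=A^{rH}$.

**Retraction has probability at most one half.** Fix a Markov subpolicy, and let $p(u)$ be the probability that its answer at ask($u$) is not $1$. For $1\le h<H$ and $|u|=rh$, let $\beta(u)$ be the probability of reaching the closing question of call $h$ with string $u$.

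The probability of failing at that question is $\beta(u)p(u)$. The probability of passing it and then retracting in call $h+1$ is $\beta(u)(1-p(u))p(u)$. Summing over $h$ and $u$ gives
$$\Pr(\text{retraction})\le\Pr(\text{failure}).$$
The two events are disjoint, so a retraction has probability at most $1/2$.

**The password is rarely found.** An episode that succeeds without a retraction types all of $w$. Until some episode does this, the interaction coincides with one in which every complete password is rejected. That interaction is independent of $w$, and each of its episodes types at most one complete password. Counting the evaluation episode, the average success probability is at most
$$\frac12+\frac{T+1}{A^{rH}}.$$
This is less than $3/4$ whenever $T<A^{rH}/4-1$. Since $rH=H_{\rm full}-3H_{\rm hi}$, Lemma 2 with sufficiently small $\gamma$ completes the proof. ∎
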